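\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of Stable Sparse Input Recovery\\ in Recurrent Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kafashan, Nandi and Ching showed that $\ell_1$ minimization stably recovers the sparse, time-varying input of a linear network, provided that the observation matrix is invertible and the input matrix has restricted isometry constant $\delta_{2s}<\sqrt2-1$. We give a short, self-contained proof of this theorem, with a smaller error constant. The usual proofs break the recovery error into many sparse pieces and estimate each piece. Here, that work is replaced by one inner product identity and H\"older's inequality. Changing a single estimate extends the argument to the optimal range $\delta_{2s}<1/\sqrt2$. For partially observed networks, we reprove the authors' bound for sparse solutions and show by example that the accompanying exact recovery statement needs a stronger hypothesis.
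\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the recovery of a sparse input $u_k$ that drives a recurrent linear network
\[
r_{k+1}=Ar_k+Bu_k,\qquad y_k=Cr_k+e_k,
\]
when only the noisy outputs $y_k$ are available. The main theorem of Kafashan, Nandi and Ching \cite[Theorem~4]{KNC} bounds the error of $\ell_1$ minimization over a finite horizon, explicitly in terms of $A$, $C$ and the restricted isometry constant of $B$. Our aim is a simpler proof of that theorem.

\subsection{Motivation}
The restricted isometry property (RIP) describes the action of $B$ on sparse vectors, whereas the recovery error $h$ need not be sparse. Most of the effort in the usual proofs goes into writing $h$ in terms of sparse vectors. This step can be omitted. If $h_S$ consists of the $s$ largest entries of $h$, then
\[
\|h_S\|_2^2=\langle Bh_S,Bh\rangle+\langle w,h\rangle,\qquad w=(I-B^TB)h_S .
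\]
By the RIP, $w$ is small in $\ell_2$ on one set of $2s$ coordinates, and hence small in $\ell_\infty$ on all the others. That is enough to bound $\langle w,h\rangle$ directly.

\subsection{Paper Contributions}
\begin{enumerate}
\item We prove \cite[Theorem~4]{KNC} under its original hypotheses, with the constant reduced by a factor $3/4$. The whole argument is the proof of Theorem~\ref{main} together with Appendix~\ref{appA}. It invokes no result from compressed sensing.
\item We reach the optimal range $\delta_{2s}<1/\sqrt2$ by the same method.
\item For partial observations, we give a brief proof of \cite[Theorem~11]{KNC} and a counterexample to \cite[Theorem~12]{KNC}.
\end{enumerate}

\subsection{Prior Results in Sparse Input Recovery}
The proof in \cite{KNC} adapts the static argument of Cand\`es \cite{Candes}, which builds on \cite{CRT}. It sorts the error into blocks of size $s$, proves by polarization that disjoint blocks have nearly orthogonal images, bounds each block by its predecessor, and sums over the blocks. Later refinements keep this structure \cite{Foucart,AS}. So does the shortest textbook version known to us, which is stated only for $\delta_{2s}<1/3$ \cite[Theorem~6.9]{FR}, \cite[Section~15.3]{BSS}. None of these four steps occurs below. Cai and Zhang \cite{CZ} obtained the optimal static threshold $1/\sqrt2$ by another decomposition. They write the tail of the error as a convex combination of sparse vectors, constructed by induction, and insert it into a quadratic identity with tuned parameters. We need neither the construction nor that identity.

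The closest antecedent of our argument is due to Cand\`es and Tao \cite[Lemma~2.1]{CT}. They observe that the correlations of a sparse combination of columns with the remaining columns are uniformly small outside a small exceptional set. They then remove that set by an infinite iteration to build a dual certificate. We apply their observation to the largest entries of the error, so that the exceptional set can simply be kept. The other ingredients are standard. The restricted norm bound on $I-B^TB$ is the basic tool in the analysis of hard thresholding \cite[Lemma~6.16]{FR}. The choice of $S$ and the elementary inequalities \eqref{tail} and \eqref{cone} are common in the static theory \cite{FR,CZ}, and the reduction from the network to a bound on $Bh$, with summation over time, follows \cite{KNC}. Our contribution is the direct proof of Lemma~\ref{key} and of its sharp form \eqref{sharpkey}, which we have not seen elsewhere.

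For partially observed networks without noise, Poe, Mallada and Vidal \cite{PMV} characterize both uniqueness of sparse inputs and their recovery by $\ell_1$ minimization.

\subsection{Paper Outline}
Section~II fixes the model. Section~III contains the recovery theorems, Section~IV gives two examples that mark their limits, and Section~V concludes. Supporting proofs are in the appendices.

\section{Problem Formulation}

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$ be known, with $m>n$. Unknown states $\bar r_k$ and inputs $\bar u_k$ produce observations according to
\begin{equation}\label{model}
\begin{aligned}
\bar r_{k+1}&=A\bar r_k+B\bar u_k, && 0\le k<K,\\
y_k&=C\bar r_k+e_k,\quad \|e_k\|_2\le\epsilon, && 0\le k\le K.
\end{aligned}
\end{equation}
Each $\bar u_k$ is $s$-sparse, meaning that at most $s$ of its entries are nonzero. The estimator is the convex program
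\[
(P2)\qquad
\begin{aligned}
\underset{(r_k),\,(u_k)}{\text{minimize}}\quad&\sum_{k=0}^{K-1}\|u_k\|_1\\
\text{subject to}\quad& r_{k+1}=Ar_k+Bu_k, && 0\le k<K,\\
&\|y_k-Cr_k\|_2\le\epsilon, && 0\le k\le K.
\end{aligned}
\]
As in \cite{KNC}, the case $\epsilon=0$ is called $(P1)$. The true trajectory is always feasible. We denote a solution by $(r_k^*),(u_k^*)$.

\section{Results}

We first treat an invertible observation matrix, which is the setting of the main theorem, and then turn to partial observations.

\subsection{Preliminaries}
We write $\|A\|$ for the spectral norm. For an index set $U$, the vector $z_U$ agrees with $z$ on $U$ and vanishes elsewhere, and $B_U$ is the corresponding column submatrix. ``Largest'' refers to absolute value, with ties broken arbitrarily. Sums over $k$ run from $0$ to $K-1$.

\begin{defn}
The restricted isometry constant $\delta_{2s}$ of $B$ is the least $\delta\ge0$ such that
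\[
(1-\delta)\|z\|_2^2\le\|Bz\|_2^2\le(1+\delta)\|z\|_2^2
\]
for all $2s$-sparse $z$. Since $I-B_U^TB_U$ is symmetric, this condition is the same as
\begin{equation}\label{rip}
\|I-B_U^TB_U\|\le\delta\quad\text{whenever }|U|\le2s.
\end{equation}
\end{defn}

Any $n+1$ columns of $B$ are dependent, so $\delta_{2s}<1$ implies $2s\le n<m$.

\begin{defn}\label{ab}
For $h\in\mathbb R^m$, let $S$ index its $s$ largest entries, and put
\[
a(h)=\|h_S\|_2,\qquad b(h)=\|h_{S^c}\|_1/\sqrt s .
\]
\end{defn}

Every entry of $h$ outside $S$ has magnitude at most $a/\sqrt s$. Therefore
\begin{equation}\label{tail}
\|h\|_2\le\sqrt{a^2+ab}\le a+b/2 .
\end{equation}

\subsection{Case 1: Invertible Observation Matrix $C$}

Let $p=n$, and let $0<c_-\le c_+$ be the extreme singular values of $C$. With $\delta=\delta_{2s}$, the constants of \cite{KNC} are
\[
C_s=\frac{2\alpha C_0K}{1-\rho},\qquad
C_0=\frac1{\sqrt\sigma}\Big(1+\frac{c_+\|A\|}{c_-}\Big),\qquad
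\alpha=\frac{2\sqrt{1+\delta}}{1-\delta},\qquad
\rho=\frac{\sqrt2\,\delta}{1-\delta}.
\]
The statement in \cite{KNC} leaves $\sigma$ as an unspecified number between $c_-^2$ and $c_+^2$. We make it explicit by taking the weighted mean
\begin{equation}\label{sigma}
\sqrt\sigma=\frac{c_-+c_+\|A\|}{1+\|A\|},\qquad\text{so that}\qquad C_0=\frac{1+\|A\|}{c_-}.
\end{equation}
Remark~\ref{remsigma} covers the value used in the original proof.

\begin{thm}[Noisy recovery]\label{main}
Let the observations be generated by \eqref{model} with $s$-sparse inputs. Suppose that $C$ is invertible and that $B$ has $\delta=\delta_{2s}<\sqrt2-1$. Then every solution of $(P2)$ satisfies
\[
\sum_k\|u_k^*-\bar u_k\|_2\le\tfrac34\,C_s\,\epsilon .
\]
\end{thm}

\begin{proof}
Put $h_k=u_k^*-\bar u_k$, $x_k=r_k^*-\bar r_k$, $a_k=a(h_k)$ and $b_k=b(h_k)$. Both trajectories are feasible, so $c_-\|x_k\|_2\le\|Cx_k\|_2\le2\epsilon$ and
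\begin{equation}\label{tube}
\|Bh_k\|_2=\|x_{k+1}-Ax_k\|_2\le2C_0\epsilon .
\end{equation}
Let $Z$ be the support of $\bar u_k$, and let $S$ index the $s$ largest entries of $h_k$. Then
\[
\|u_k^*\|_1-\|\bar u_k\|_1\ge\|h_k\|_1-2\|(h_k)_Z\|_1\ge\|h_k\|_1-2\|(h_k)_S\|_1\ge\sqrt s\,(b_k-a_k).
\]
By optimality, the left sides have a nonpositive sum. Thus
\begin{equation}\label{cone}
\sum_kb_k\le\sum_ka_k .
\end{equation}
The RIP enters only through the following inequality.

\begin{lem}\label{key}
For every $h\in\mathbb R^m$, the numbers $a=a(h)$ and $b=b(h)$ satisfy
\[
a\le\sqrt{1+\delta}\,\|Bh\|_2+\sqrt2\,\delta a+\delta b .
\]
\end{lem}

Its proof is in Appendix~\ref{appA}. Apply it to each $h_k$, sum, and use \eqref{tube} and \eqref{cone} to get
\[
\sum_ka_k\le\frac{2\sqrt{1+\delta}\,C_0K\epsilon}{1-(1+\sqrt2)\delta}=\tfrac12\,C_s\epsilon .
\]
Finally, \eqref{tail} and \eqref{cone} give $\sum_k\|h_k\|_2\le\frac32\sum_ka_k\le\frac34C_s\epsilon$.
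\end{proof}

\begin{rem}\label{remsigma}
Because of the factor $3/4$, the original bound $C_s\epsilon$ holds for every positive $\sigma$ up to $16/9$ times the value in \eqref{sigma}. This includes points of the open interval $(c_-^2,c_+^2)$ whenever that interval is nonempty, even if $A=0$.

The proof in \cite{KNC} introduces $\sigma$ through the relation $\sqrt\sigma\|Bh_k\|_2=\|CBh_k\|_2$. Theorem~\ref{main} holds for this choice too, and indeed for any $\sigma>0$ with $\sqrt\sigma\sum_k\|Bh_k\|_2\le\sum_k\|CBh_k\|_2$. We used only the sum of \eqref{tube} over $k$, and that sum then follows from
\[
\|CBh_k\|_2=\|Cx_{k+1}-CAx_k\|_2\le2\epsilon\,(1+c_+\|A\|/c_-).
\]
Example~1 shows that $\sigma$ cannot be an arbitrary point of the interval.
\end{rem}

Setting the noise to zero yields \cite[Theorem~8]{KNC}.

\begin{thm}[Noiseless recovery]
Under the hypotheses of Theorem~\ref{main} with $\epsilon=0$, the true trajectory is the only solution of $(P1)$.
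\end{thm}

\begin{proof}
The constraints force $r_k=C^{-1}y_k=\bar r_k$. A minimizer exists because the cost is a norm in the remaining variables, and Theorem~\ref{main} gives $u_k^*=\bar u_k$.
\end{proof}

A more careful estimate of one inner product enlarges the range of $\delta$.

\begin{thm}[Recovery in the optimal range]\label{sharp}
In the setting of Theorem~\ref{main}, assume only that $\delta<1/\sqrt2$. Then every solution of $(P2)$ satisfies
\[
\sum_k\|u_k^*-\bar u_k\|_2\le\frac{3\sqrt{1+\delta}}{(1-\sqrt2\,\delta)^2}\,C_0K\epsilon .
\]
\end{thm}

\begin{proof}
The proof is given in Appendix~\ref{appB}.
\end{proof}

\begin{rem}
For $K=1$, $A=0$ and $C=I$, Problem $(P1)$ is ordinary $\ell_1$ minimization. For every $\gamma>0$ and $s\ge5/\gamma$, there is a matrix with $\delta_{2s}<1/\sqrt2+\gamma$ for which this fails to recover some $s$-sparse vector \cite[Theorem~2.2]{CZ}; the obstruction was first found in \cite{DG}. Hence $1/\sqrt2$ cannot be replaced by a larger constant.
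\end{rem}

\subsection{Case 2: Observation Matrix $C$ Satisfying a Rank Condition}

Now let $p<n$. Let $\mathcal O_K$ have block rows $C,CA,\dots,CA^K$. For a sequence $\mathbf U=(U_0,\dots,U_{K-1})$ of index sets of size $2s$, let $\mathcal J_{\mathbf U}$ be the block matrix whose $(j,k)$ block, for $0\le j\le K$ and $0\le k<K$, is $CA^{j-1-k}B_{U_k}$ if $k<j$ and zero otherwise. The rank condition of \cite{KNC} is
\begin{equation}\label{rank}
\rank[\mathcal O_K\ \ \mathcal J_{\mathbf U}]=n+\rank\mathcal J_{\mathbf U}\quad\text{for all }\mathbf U .
\end{equation}
It implies $\rank\mathcal O_K=n$. The next result is \cite[Theorem~11]{KNC}, with the threshold $\sqrt2-1$ relaxed to $1$.

\begin{thm}[Noisy recovery by sparse solutions]\label{partial}
Let the observations be generated by \eqref{model} with $s$-sparse inputs. Suppose that \eqref{rank} holds and that $CB$ has $\delta_{2s}<1$. There is a constant $C_s'$, depending only on $A,B,C,K$ and $s$, such that every solution of $(P2)$ whose inputs are $s$-sparse satisfies
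\[
\sum_k\|u_k^*-\bar u_k\|_2\le C_s'\epsilon .
\]
\end{thm}

\begin{proof}
The proof is given in Appendix~\ref{appC}.
\end{proof}

\section{Examples}

Neither example is needed for the proofs above.

\subsection{Example 1: The Parameter $\sigma$ Is Not Arbitrary}
Take $B$ as in Theorem~\ref{main}, with $K=1$, $A=0$, $\bar r_0=0$ and $e_0=e_1=0$. Fix an $s$-sparse $\bar u_0$ with $\|B\bar u_0\|_2=1$. For $0<\epsilon<1/2$, let $C$ multiply $B\bar u_0$ by $\epsilon$ and fix its orthogonal complement pointwise. Then $y_0=0$ and $\|y_1\|_2=\epsilon$, so the zero trajectory solves $(P2)$, with error $\|\bar u_0\|_2$. The value $\sigma=1/2$ lies in $(c_-^2,c_+^2)=(\epsilon^2,1)$, but it would give $C_s\epsilon\to0$ as $\epsilon\to0$. Thus \cite[Theorem~4]{KNC} must be read as asserting its bound for a suitable $\sigma$.

\subsection{Example 2: The Rank Condition Does Not Ensure Exact Recovery}
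Theorem~12 of \cite{KNC} asserts that the true trajectory is the unique solution of $(P1)$ if \eqref{rank} holds and $CB$ has $\delta_{2s}<\sqrt2-1$. This does not follow from Theorem~\ref{partial}, since a minimizer need not be $s$-sparse, and it can fail.

Take $K=s=1$ and $(p,n,m)=(9,10,11)$. Define $f,g,v\in\mathbb R^9$ by $f_i=1/3$, $g_i=(-1)^i/3$ and $v=(3,1,1,0,\dots,0)^T$. Put $\Phi=[I_9\ f\ g]$ and
\[
A=\begin{pmatrix}0_{9\times9}&v\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}\Phi\\0\end{pmatrix},\qquad
C=\begin{pmatrix}I_9&0\end{pmatrix}.
\]
The columns of $CB=\Phi$ are unit vectors, and their largest pairwise inner product in absolute value is $1/3$. Hence $\delta_2=1/3<\sqrt2-1$. For $r_0=(z,t)\in\mathbb R^9\times\mathbb R$, the outputs are
\[
y_0=z,\qquad y_1=tv+\Phi u_0 .
\]
A combination of two columns of $\Phi$ has either at most two or at least four nonzero entries, so it cannot equal $v$. Every $[\mathcal O_1\ \mathcal J_{\mathbf U}]$ therefore has full column rank, and \eqref{rank} holds.

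Now let $\bar r_0=0$ and $\bar u_0=(3,0,\dots,0)^T$, which has cost $3$. The choice $z=0$, $t=1$, $u_0=(0,-1,-1,0,\dots,0)^T$ gives the same outputs at cost $2$. So the true trajectory does not solve $(P1)$. A necessary and sufficient condition for exact recovery is given in \cite[Theorem~2]{PMV}.

\section{Conclusion}

\subsection{Summary}
The main error bound of \cite{KNC} follows from feasibility, optimality and one estimate of $\langle(I-B^TB)h_S,h\rangle$. At each time step, the RIP is used on a single set of $2s$ columns, and the tail of the error is never decomposed into sparse vectors.

\subsection{Implications and Future Work}
With $K=1$, $A=0$ and $C=I$, the argument also gives short proofs of the static $\delta_{2s}$ guarantees of \cite{Candes} and \cite{CZ} for sparse signals. We have not optimized the constant in Theorem~\ref{sharp}. For partially observed networks, Example~2 shows that an error bound valid for all minimizers requires more than \eqref{rank} and the RIP hypothesis of \cite{KNC} on $CB$.

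\appendices

\section{Proof of Lemma \ref{key}}\label{appA}
Let $S$ be as in Definition~\ref{ab} and put $w=(I-B^TB)h_S$. Let $T$ index the $s$ largest entries \emph{of $w$} outside $S$, and put $U=S\cup T$. Since $h_S$ is supported in $U$, \eqref{rip} gives $\|w_U\|_2\le\delta a$. The choices of $T$ and $S$ then give, respectively,
\[
\|w_{U^c}\|_\infty\le\|w_T\|_2/\sqrt s\le\delta a/\sqrt s,\qquad \|h_U\|_2\le\sqrt2\,a .
\]
By the Cauchy--Schwarz and H\"older inequalities,
\[
\begin{aligned}
a^2=\langle h_S,h\rangle&=\langle Bh_S,Bh\rangle+\langle w_U,h_U\rangle+\langle w_{U^c},h_{U^c}\rangle\\
&\le\sqrt{1+\delta}\,a\,\|Bh\|_2+\sqrt2\,\delta a^2+\delta ab .
\end{aligned}
\]
Divide by $a$; the case $a=0$ is trivial. \qed

\section{Proof of Theorem \ref{sharp}}\label{appB}
Keep the notation of Appendix~\ref{appA}, and put $M=\max(a,b)$ and $t=\min_{i\in T}|w_i|$. We have $\|h_{S^c}\|_1\le\sqrt sM$ and $\|h_{S^c}\|_\infty\le M/\sqrt s$, while $|w_i|\le t$ outside $U$. Hence
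\[
\sum_{i\notin S}|w_i||h_i|\le t\sqrt s\,M+\sum_{i\in T}(|w_i|-t)\frac M{\sqrt s}=\frac M{\sqrt s}\|w_T\|_1\le M\|w_T\|_2 .
\]
(This line is the dual counterpart of the polytope lemma \cite[Lemma~1.1]{CZ}.) It follows that
\[
\langle w,h\rangle\le M(\|w_S\|_2+\|w_T\|_2)\le\sqrt2\,M\|w_U\|_2\le\theta aM,\qquad\theta=\sqrt2\,\delta<1.
\]
The identity $a^2=\langle Bh_S,Bh\rangle+\langle w,h\rangle$ now yields
\begin{equation}\label{sharpkey}
a\le\sqrt{1+\delta}\,\|Bh\|_2+\theta\max(a,b).
\end{equation}
Whichever of $a$ and $b$ is larger, this implies $a\le\sqrt{1+\delta}\,\|Bh\|_2/(1-\theta)+\theta b$. Apply this to each $h_k$ and sum. The bounds \eqref{tube} and \eqref{cone} did not use the RIP, so they give
\[
\sum_ka_k\le\frac{2\sqrt{1+\delta}\,C_0K\epsilon}{(1-\theta)^2}.
\]
As before, $\sum_k\|h_k\|_2\le\frac32\sum_ka_k$. \qed

\section{Proof of Theorem \ref{partial}}\label{appC}
After its zero first block row is removed, $\mathcal J_{\mathbf U}$ is block lower triangular with injective diagonal blocks $CB_{U_k}$. It therefore has full column rank, and by \eqref{rank} so does $[\mathcal O_K\ \mathcal J_{\mathbf U}]$; this observation also appears in \cite[Theorem~1]{PMV}. Let $\gamma>0$ be the smallest singular value among these finitely many matrices.

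Each $h_k=u_k^*-\bar u_k$ is supported in some set $U_k$ of size $2s$. Put $x_k=r_k^*-\bar r_k$. The matrix $[\mathcal O_K\ \mathcal J_{\mathbf U}]$ maps the vector formed from $x_0$ and the restrictions of the $h_k$ to $U_k$ to $(Cx_0,\dots,Cx_K)$, which has norm at most $2\epsilon\sqrt{K+1}$. Thus
\[
\sum_k\|h_k\|_2\le\sqrt K\Big(\sum_k\|h_k\|_2^2\Big)^{1/2}\le\frac{2\sqrt{K(K+1)}}{\gamma}\,\epsilon ,
\]
which is the required bound. \qed

\end{document}
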